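# Block Sine Transform Preconditioning and the Minimum Eigenvalue of an Arbitrary Symmetric Toeplitz Matrix

Claude

*Autonomous unpublished manuscript*

**Abstract.** We show that the minimum eigenvalue of any $n$-by-$n$ real symmetric Toeplitz matrix $T_n$ can be computed deterministically, with error at most $2^{-L}\|T_n\|_2$, in $O(n\log n+n\log^3L)$ operations of exact real arithmetic, provided that $2\le L=O(n^{1/9})$. Thus an error $n^{-c}\|T_n\|_2$ costs $O(n\log n)$ operations for every fixed $c$. No generating function and no eigenvalue gap are assumed. The same computation gives a starting vector and a preconditioner for the preconditioned Lanczos method. The number of outlying eigenvalues of the preconditioned matrices is bounded by the number of eigenvalues of $T_n$ very close to the minimum. This replaces a clustering theorem of Ng, whose separation hypothesis we show cannot be satisfied. The operation count extends to Hermitian Toeplitz and symmetric Toeplitz-plus-Hankel matrices and, as the expected cost of a randomized algorithm, to an eigenvalue of any prescribed index.

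**Key words.** Toeplitz matrix, minimum eigenvalue, sine transform, preconditioning, Lanczos method, arithmetic complexity

**AMS subject classifications.** 65F15, 65F08, 65Y20, 15B05

## 1. Introduction

A real symmetric Toeplitz matrix $T_n=[t_{|j-k|}]_{j,k=1}^n$ is determined by $n$ numbers and can be multiplied by a vector in $O(n\log n)$ operations. Let $\lambda_1\le\dots\le\lambda_n$ be its eigenvalues. We study the cost of computing $\lambda_1$ with an error of at most
$$\tau=2^{-L}\|T_n\|_2 .$$

The methods of Cybenko and Van Loan [7], Trench [21], Mackens and Voss [12], and Melman [13] solve a shifted Toeplitz system at each step. A step costs $O(n^2)$ operations with Levinson's algorithm. The superfast algorithm of [1] handles a positive definite system in $O(n\log^2n)$ operations, and together with bisection it gives the bound $O(nL\log^2n)$ for all $T_n$. More recent eigensolvers approximate a transform of $T_n$ by a matrix with off-diagonal blocks of small rank $r$. Xi, Xia, and Chan [23] apply bisection to such a matrix. Divide-and-conquer methods find all its eigenvalues at a cost of $O(r^2n\log n+rn\log^2n)$; see [22] and also [16]. The rank can be taken to be $O(L\log n)$ for $L\ge\log n$ [2]. When $L$ is proportional to $\log n$, all of these bounds are at least of order $n\log^2n$.

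Ng [15] proposed to use only fast transforms, by means of the preconditioned Lanczos (PL) method of Morgan and Scott [14]. Let $x_k$ have Rayleigh quotient $\rho_k$, and let $P=QQ^T$ be positive definite. The method runs the Lanczos process on
$$M^{(k)}=Q^{-1}(T_n-\rho_kI)Q^{-T} \tag{1.1}$$
from the vector $Q^Tx_k$. It then sets $x_{k+1}=Q^{-T}y_k$, where $y_k$ is the Ritz vector of the smallest Ritz value. Let
$$\Psi=\Big[\sqrt{\tfrac2{n+1}}\,\sin\tfrac{\pi jk}{n+1}\Big]_{j,k=1}^n,$$
let $\Delta_n$ be the diagonal part of $\Psi T_n\Psi$, and let $\alpha_n=\min_j[\Delta_n]_{jj}$. Ng takes $P=\Psi\Delta_n\Psi-\rho_kI$, the shifted optimal sine transform preconditioner of [5]. His main theorem [15, Lemma 3.1 and Theorem 3.2] assumes that the $t_j$ are the Fourier coefficients of a positive even continuous function $f$ and that
$$\lambda_1\le\rho_0\le\alpha_n-\delta\quad\text{with $\delta>0$ independent of $n$.} \tag{1.2}$$
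It concludes that, for each $\epsilon>0$, the number of eigenvalues of $M^{(k)}$ outside $(1-\epsilon,1+\epsilon)$ is bounded independently of $n$ and $k$. We shall see that (1.2) fails for every continuous $f$, and that the conclusion can fail when $\delta$ is dropped.

Our aim is a theorem that needs neither (1.2) nor $f$. We keep diagonal blocks of $\Psi T_n\Psi$ instead of diagonal entries, and we add a low-rank coupling between the blocks. For $2\le L=O(n^{1/9})$, Theorem 3.3 constructs $x_0$ and $P$ in
$$O(n\log n+n\log^3L) \tag{1.3}$$
exact operations. The vector satisfies $\rho_0-\lambda_1\le\tau$, and at most $\#\{j:\lambda_j-\lambda_1<2\tau/\epsilon\}$ eigenvalues of any $M^{(k)}$ lie outside $(1-\epsilon,1)$. The construction therefore already solves the eigenvalue problem to accuracy $\tau$, and PL steps serve only to refine the answer. The count (1.3) is $O(n\log n)$ whenever $\log L=O((\log n)^{1/3})$. To our knowledge, no $O(n\log n)$ bound was known for the minimum eigenvalue of a general $T_n$, even with error $\|T_n\|_2/n$.

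The main difficulty is the number of shifts. Bisection needs a new factorization for each bit, while the fast convergence of Newton-type methods depends on the separation of the eigenvalues. We interpolate the resolvents of the diagonal blocks between two shifts and bisect on the resulting problem, which is much cheaper. This converges quadratically however tightly the eigenvalues of $T_n$ are clustered.

*Conventions.* Throughout, $n\ge2$ and $L\ge2$ are integers with $L=O(n^{1/9})$. An operation is an exact arithmetic operation, comparison, or square root on real numbers. Values of $\sin$, $\cos$, and $\exp$ at arguments depending only on $n$ and $L$ count as one operation each, like the roots of unity in the fast Fourier transform (FFT). We do not analyze rounding errors. We write $\prec$ and $\preceq$ for the usual order of symmetric matrices.

Section 2 develops the block approximation. Section 3 proves the main theorem and its consequences for the PL method. Section 4 treats matrices from signal processing, and section 5 treats the other eigenvalues.

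## 2. Block sine transform approximations

Put
$$\theta_j=\frac{j\pi}{n+1},\qquad \omega_j=-\cos\theta_j,\qquad \Lambda=\operatorname{diag}(\omega_1,\dots,\omega_n).$$
Let $Y_n$ be the tridiagonal matrix with zero diagonal and off-diagonal entries $-1/2$. The matrix $\Psi$ is symmetric and orthogonal, it can be applied in $O(n\log n)$ operations, and $\Psi Y_n\Psi=\Lambda$. We first explain why $\Delta_n$ alone is not enough.

**PROPOSITION 2.1.** (i) *If $T_n$ is generated by an even continuous function $f$, then $\alpha_n-\lambda_1\to0$. Hence* (1.2) *cannot hold.*

(ii) *If $f(\theta)=1+(2-2\cos\theta)^2$ and $\lambda_1\le\rho<\alpha_n$, then $(\Psi\Delta_n\Psi-\rho I)^{-1}(T_n-\rho I)$ has at least $\frac2\pi\sqrt n-O(1)$ eigenvalues that are at most $1/2$.*

*Proof.* (i) If $f$ is a cosine polynomial, then $\Psi\operatorname{diag}(f(\theta_j))\Psi$ is a polynomial in $Y_n$. It differs from $T_n$ only in two corner blocks of bounded size and norm. The entries of $\Psi$ are $O(n^{-1/2})$, so $[\Delta_n]_{jj}=f(\theta_j)+O(1/n)$ uniformly in $j$. Since $\|T_n\|_2\le\|f\|_\infty$, uniform approximation gives $\max_j|[\Delta_n]_{jj}-f(\theta_j)|\to0$ for every even continuous $f$. Thus $\alpha_n\to\min f$, while $\min f\le\lambda_1\le\alpha_n$.

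(ii) Here $T_n=I+(2I+2Y_n)^2+e_1e_1^T+e_ne_n^T$. Hence $\rho\ge1$ and $[\Delta_n]_{jj}=1+a_j+b_j$, where
$$a_j=16\sin^4\frac{\theta_j}2,\qquad b_j=\frac{4\sin^2\theta_j}{n+1}.$$
We have $a_j\le b_j$ when $\tan^2(\theta_j/2)\le1/(n+1)$, which holds for $\frac2\pi\sqrt n-O(1)$ indices. Let $c$ be supported on these indices, and impose the two conditions that the first and last entries of $x=\Psi c$ vanish. Then
$$x^T(T_n-\rho I)x=\sum_j(1-\rho+a_j)c_j^2\le\frac12\sum_j(1-\rho+a_j+b_j)c_j^2 .$$
The minimax principle completes the proof. □

It is convenient to work with a larger class of matrices. Let $\mathbf 1=(1,\dots,1)^T$. A real symmetric matrix $A$ is *given in displacement form* if we know the vector $A\Psi\mathbf 1$ and $n$-by-$d$ matrices $G_0,H_0$ with
$$Y_nA-AY_n=G_0H_0^T .$$
We regard $d$ as a constant. For a Toeplitz matrix, $Y_nA-AY_n$ vanishes outside its first and last rows and columns. A displacement form with $d=4$ is therefore obtained in $O(n\log n)$ operations.

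As in [10], we pass to $C=\Psi A\Psi$, which satisfies
$$\Lambda C-C\Lambda=GH^T,\qquad G=\Psi G_0,\quad H=\Psi H_0. \tag{2.1}$$

Let a matrix $M$ have rows and columns indexed by subintervals $\mathcal I$ and $\mathcal J$ of $\{1,\dots,n\}$ that are equal or disjoint. A *short form* of $M$ is a factorization $\Lambda M-M\Lambda=G'H'^T$ with a bounded number of columns, together with the diagonal of $M$ if $\mathcal I=\mathcal J$. Here and below, $\Lambda$ is restricted to the appropriate indices. The next two lemmas adapt the divide-and-conquer method of Morf and of Bitmead and Anderson; see [17]. Matrices whose diagonal must be stored separately are also studied in [19].

**LEMMA 2.2.** *Let $M_1$ and $M_2$ be given in short form on $\mathcal I\times\mathcal J$ and $\mathcal J\times\mathcal K$. Suppose that these intervals have at most $s$ elements, $s\ge2$, and that any two are equal or disjoint. Then the product of $M_1$ or $M_1^T$ with a vector, and a short form of $M_1M_2$, can be computed in $O(s\log s)$ operations.*

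*Proof.* For $j\ne k$,
$$\frac{2\sin\theta_j}{\omega_j-\omega_k}=\cot\frac{\theta_j-\theta_k}2+\cot\frac{\theta_j+\theta_k}2,\qquad
\frac{4\sin\theta_j\sin\theta_k}{(\omega_j-\omega_k)^2}=\csc^2\frac{\theta_j-\theta_k}2-\csc^2\frac{\theta_j+\theta_k}2 .$$
Consider the matrices with entries $(\omega_j-\omega_k)^{-1}$ and $(\omega_j-\omega_k)^{-2}$, taken to be zero for $j=k$. Up to diagonal scalings, they are sums of Toeplitz, Hankel, and diagonal matrices. They can therefore be applied by the FFT in $O(s\log s)$ operations.

Write $\Lambda M_i-M_i\Lambda=G_iH_i^T$. Since $[M_1]_{jk}=[G_1H_1^T]_{jk}/(\omega_j-\omega_k)$ for $j\ne k$, the first assertion follows. Next,
$$\Lambda M_1M_2-M_1M_2\Lambda=G_1(M_2^TH_1)^T+(M_1G_2)H_2^T .$$
If $\mathcal I=\mathcal K$, the $j$th diagonal entry of $M_1M_2$ is
$$-\sum_{k\in\mathcal J,\,k\ne j}\frac{[G_1H_1^T]_{jk}\,[G_2H_2^T]_{kj}}{(\omega_j-\omega_k)^2},$$
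plus $[M_1]_{jj}[M_2]_{jj}$ if $\mathcal I=\mathcal J$. All these sums are obtained from a bounded number of products with the second matrix above. □

Subtracting the off-diagonal contribution from $C\mathbf 1=\Psi A\Psi\mathbf 1$ gives the diagonal of $C$. So a short form of $C$ costs $O(n\log n)$ operations, and so does $\|C\|_F^2=\operatorname{tr}C^2$.

We call $y\ne0$ a *witness* for a symmetric matrix $B$ if $y^TBy\le0$.

**LEMMA 2.3.** *Let $B$ be a symmetric matrix of order at most $s$, $s\ge2$, given in short form. In $O(s\log^2s)$ operations we can either find a witness for $B$, or verify that $B\succ0$ and compute a short form of $B^{-1}$.*

*Proof.* Order one is trivial. Otherwise let $\Lambda B-B\Lambda=G'H'^T$, halve the index interval, and treat the leading block $B_{11}$ recursively. A witness for $B_{11}$, padded with zeros, is a witness for $B$.

If $B_{11}\succ0$, put $Z=[-B_{21}B_{11}^{-1},\ I]$ and $S=B_{22}-B_{21}B_{11}^{-1}B_{12}$. From $ZB=[0,\ S]$ we get
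$$\Lambda S-S\Lambda=(ZG')(ZH')^T .$$
Lemma 2.2 gives these factors and the diagonal of $S$. Treat $S$ recursively. If $z$ is a witness for $S$, then $Z^Tz$ is one for $B$. Otherwise $B\succ0$, and
$$B^{-1}=\operatorname{diag}(B_{11}^{-1},0)+Z^TS^{-1}Z,\qquad \Lambda B^{-1}-B^{-1}\Lambda=-(B^{-1}G')(B^{-1}H')^T. \tag{2.2}$$
Lemma 2.2, applied to the blocks in the first formula, gives the diagonal of $B^{-1}$ and the factors in the second formula. The short forms passed to and returned from recursive calls have as many columns as $G'$. The cost is thus that of two problems of half the order plus $O(s\log s)$. □

Let $A\ne0$ and $\tau=2^{-L}\|A\|_2$. We scale $A$ so that $\|C\|_F=1$, and we set
$$\ell=2L+\lceil\log_2n\rceil+3,\qquad \eta=2^{-\ell},\qquad m=\ell^7,\qquad N=\lceil n/m\rceil .$$
Then $\ell\ge8$, $\ell^9=O(n)$, and $Nm=O(n)$. Since $n^{-1/2}\le\|A\|_2\le1$,
$$8\eta\le4^{-L}/n\le\tau^2\le\tau . \tag{2.3}$$
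Divide $\{1,\dots,n\}$ into consecutive intervals $\mathcal I_1,\dots,\mathcal I_N$ of at most $m$ elements. Let $D=\operatorname{diag}(D_1,\dots,D_N)$ be the corresponding block diagonal part of $C$.

We now approximate $C-D$. Approximations of this type underlie the Toeplitz solver of [6], and the exponential sum in the proof is of the kind studied in [3]. The idea of combining such expansions with fast polynomial arithmetic goes back to Pan, Reif, and Tate [18].

**LEMMA 2.4.** *There is a symmetric matrix $F$ with zero diagonal blocks such that $\|D+F-C\|_2\le\eta$ and*
$$F_{ab}=U_aE_{a,b}V_b^T,\qquad E_{a,b}=E_{a-1}\cdots E_{b+1}\qquad(a>b). \tag{2.4}$$
*Here $U_a$ and $V_a$ have $r=O(\ell^2)$ columns, $E_a$ is diagonal, and an empty product is $I$. Moreover,*
$$W_a:=[U_a,\ V_a]=K_a\Gamma_a ,$$
*where $K_a$ has the columns $\Lambda^iy$ with $0\le i<p:=5\ell$ and $y\in\mathcal Y_a$. The family $\mathcal Y_a$ consists of $O(\log m)$ vectors, supported on subintervals of $\mathcal I_a$ of total length $O(m)$. All $\mathcal Y_a$, $\Gamma_a$, and $E_a$ can be computed in $O(n)$ operations.*

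*Proof.* For $j>k$, the number $t=\omega_j-\omega_k$ lies in $[n^{-2},2]$, because consecutive nodes are at least $6/(n+1)^2$ apart. Let $s_\nu=e^{\nu/\ell}$. The function $e^y\exp(-e^y)$ has Fourier transform $\Gamma(1-\mathrm i\,\cdot)$, where $\Gamma$ is Euler's function. Poisson summation gives
$$\frac t\ell\sum_{\nu\in\mathbb Z}s_\nu e^{-s_\nu t}=\sum_{q\in\mathbb Z}\Gamma(1-2\pi\mathrm iq\ell)\,t^{2\pi\mathrm iq\ell}.$$
We have $|\Gamma(1+\mathrm iy)|^2=\pi y/\sinh\pi y\le e^{-2y}$ for $y\ge2\pi$, so the right side is within $3e^{-2\ell}$ of $1$.

By comparison with integrals, the terms on the left with $\nu<-2\ell^2$ contribute at most $2e^{-2\ell}$. Those with $\nu>2\ell^2$ contribute at most $\exp(-te^{2\ell})\le e^{-2\ell}$, since $t\ge4^{-\ell}$. Hence
$$\Big|\frac t\ell\sum_{|\nu|\le2\ell^2}s_\nu e^{-s_\nu t}-1\Big|\le\frac\eta2,\qquad \frac1\ell\sum_{|\nu|\le2\ell^2}s_\nu\le2e^{2\ell}. \tag{2.5}$$

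On each interval $[z/2,z)$, where $z$ is an integer power of two, let $g_\nu(x)$ be the Taylor polynomial of degree $p-1$ of $e^{-s_\nu x}$ at $z$. Then $0\le g_\nu\le1$ and
$$0\le e^{-s_\nu x}-g_\nu(x)\le e^{-s_\nu z}\sum_{i\ge p}\frac{(s_\nu z/2)^i}{i!}\le2^{-p}. \tag{2.6}$$

Put $\varphi_a=(\max\mathcal I_a+\frac12)\frac\pi{n+1}$, $\varphi_0=\frac\pi{2(n+1)}$, and $\zeta_a=-\cos\varphi_a$. Index the columns by the pairs $(\nu,c)$ with $|\nu|\le2\ell^2$ and $1\le c\le d$. For $j\in\mathcal I_a$, define
$$[U_a]_{j,(\nu,c)}=\frac{s_\nu}\ell\,g_\nu(\omega_j-\zeta_{a-1})\,G_{jc},\qquad [V_a]_{j,(\nu,c)}=g_\nu(\zeta_a-\omega_j)\,H_{jc}.$$
Let $E_a$ have the diagonal entries $e^{-s_\nu(\zeta_a-\zeta_{a-1})}$. For $j\in\mathcal I_a$ and $k\in\mathcal I_b$ with $a>b$,
$$\omega_j-\omega_k=(\omega_j-\zeta_{a-1})+(\zeta_{a-1}-\zeta_b)+(\zeta_b-\omega_k).$$
Thus (2.1), (2.5), and (2.6) give
$$|F_{jk}-C_{jk}|\le\big(\eta/2+8e^{2\ell}2^{-p}\big)|C_{jk}|\le\eta|C_{jk}| .$$
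By symmetry, $\|D+F-C\|_F\le\eta$.

It remains to count the polynomial pieces. We have
$$\omega_j-\zeta_{a-1}=2\sin\frac{\theta_j+\varphi_{a-1}}2\,\sin\frac{\theta_j-\varphi_{a-1}}2 .$$
As $j$ runs through $\mathcal I_a$, each argument grows by a factor of at most $2m$. Since $\sin x/x$ decreases on $(0,\pi)$, the increasing numbers $\omega_j-\zeta_{a-1}$ vary by a factor of at most $4m^2$. They therefore meet $O(\log m)$ of the intervals $[z/2,z)$. By reflection, the same holds for $\zeta_a-\omega_j$.

This gives two partitions of $\mathcal I_a$. Let $\mathcal Y_a$ consist of the columns of $G$ restricted to the pieces of the first partition and the columns of $H$ restricted to the pieces of the second. The entries of $\Gamma_a$ are found by expanding $O(r\log m)$ polynomials in powers of $\omega_j$. This costs $O(rp^2\log m)=O(m)$ operations per block. □

The matrices $W_a$ have too many entries to be formed. The next lemma avoids forming them.

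**LEMMA 2.5.** *A product of $W_a$ or $W_a^T$ with a vector costs $O(m\log m)$ operations. If $B_a=D_a-\sigma I$ is nonsingular and a short form of $B_a^{-1}$ is known, then $W_a^TB_a^{-1}W_a$ can be computed in $O(m\log^2m)$ operations.*

*Proof.* The identity $2ij=i^2+j^2-(i-j)^2$ shows that the matrix $[\cos i\theta_j]$ is the real part of a diagonally scaled Toeplitz matrix (the chirp transform). If $0\le i<2p$ and $j$ runs over an interval of length $m'$, this matrix and its transpose can be applied in $O((m'+p)\log m)$ operations. Passing from the functions $\cos i\theta$ to the powers $(-\cos\theta)^i$ costs $O(p^2)$ more.

Summing over $\mathcal Y_a$, we see that for any vector $v$ all the numbers
$$y^T\Lambda^iv,\qquad y\in\mathcal Y_a,\quad 0\le i<2p, \tag{2.7}$$
cost $O(m\log m)$ operations in total. The transposed map has the same cost. This proves the first assertion.

Let $G_a$ and $H_a$ be the rows of $G$ and $H$ in $\mathcal I_a$. Compute (2.7) for $v=B_a^{-1}y'$ with $y'\in\mathcal Y_a$, and for the columns of $B_a^{-1}G_a$ and $B_a^{-1}H_a$. This costs $O(m\log^2m)$ operations. For fixed $y$ and $y'$, put $\chi_{ij}=y^T\Lambda^iB_a^{-1}\Lambda^jy'$. By the second identity in (2.2),
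$$\chi_{i,j+1}=\chi_{i+1,j}+(y^T\Lambda^iB_a^{-1}G_a)\,(y'^T\Lambda^jB_a^{-1}H_a)^T .$$
Starting from the known numbers $\chi_{i0}$, we obtain all $\chi_{ij}$ with $i+j\le2p-2$. Hence $K_a^TB_a^{-1}K_a$ costs a further $O(p^2\log^2m)$ operations. Multiplication by $\Gamma_a^T$ and $\Gamma_a$ costs $O(\ell^6)=O(m)$. □

The last tool is block elimination for quasiseparable matrices (cf. [8]). We arrange it so that the decision uses only matrices of order $O(r)$.

**LEMMA 2.6.** *Let $B=\operatorname{diag}(B_1,\dots,B_N)$ be any positive definite block diagonal matrix for which the matrices $W_a^TB_a^{-1}W_a$ are known.*

(i) *We can decide in $O(n/\ell)$ operations whether $B+F\succ0$.*

(ii) *Suppose also that each $B_a^{-1}$ can be applied in $O(m\log m)$ operations. Then $O(n\log\ell)$ operations suffice to apply $(B+F)^{-1}$ to a vector if $B+F\succ0$, and to find a witness otherwise.*

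*Proof.* (i) Put $\Omega_1=0$ and, as long as $S_a$ is nonsingular,
$$S_a=B_a-U_a\Omega_aU_a^T,\qquad \hat V_a=V_a-U_a\Omega_aE_a,\qquad \Omega_{a+1}=E_a\Omega_aE_a+\hat V_a^TS_a^{-1}\hat V_a .$$
We claim that eliminating the first $a-1$ blocks of $B+F$ subtracts $U_bE_{b,a-1}\Omega_aE_{c,a-1}U_c^T$ from each block $(b,c)$ with $b,c\ge a$. If this holds for $a$, the next pivot is $S_a$, and the blocks below it are $U_bE_{b,a}\hat V_a^T$. The claim for $a+1$ follows. Thus $B+F\succ0$ if and only if all $S_a\succ0$.

Let $\Phi_a=U_a^TB_a^{-1}U_a$. The kernel of $U_a^T$ and the range of $B_a^{-1}U_a$ are complementary and $S_a$-orthogonal. On the kernel, $S_a$ agrees with $B_a$. For $z=B_a^{-1}U_ac$,
$$z^TS_az=c^T(\Phi_a-\Phi_a\Omega_a\Phi_a)c .$$
Select a maximal independent set of columns of $\Phi_a$. The same indices give one for $U_a$, since $\ker\Phi_a=\ker U_a$. Then $S_a\succ0$ if and only if the corresponding principal submatrix of $\Phi_a-\Phi_a\Omega_a\Phi_a$ is positive definite. Symmetric elimination decides this in $O(r^3)$ operations. In the negative case it supplies a vector $c$ for which $z$ is a witness for $S_a$.

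If $S_a$ is nonsingular, then so is $I-\Phi_a\Omega_a$, and
$$S_a^{-1}=B_a^{-1}+B_a^{-1}U_a\Omega_a(I-\Phi_a\Omega_a)^{-1}U_a^TB_a^{-1}. \tag{2.8}$$
Hence $W_a^TS_a^{-1}W_a$ and $\Omega_{a+1}$ are obtained from the given data in $O(r^3)$ operations. The total is $O(N\ell^6)=O(n/\ell)$.

(ii) If all pivots are nonsingular, then $B+F=(S+R)S^{-1}(S+R)^T$. Here $S=\operatorname{diag}(S_a)$, and $R$ is strictly block lower triangular with $R_{ab}=U_aE_{a,b}\hat V_b^T$. The sums $h_a=\sum_{b<a}E_{a,b}\hat V_b^Tz_b$ needed in forward substitution satisfy
$$h_{a+1}=E_ah_a+\hat V_a^Tz_a .$$
Back substitution and multiplication by $F$ use recurrences of the same form. By (2.8) and Lemma 2.5, each block costs $O(m\log m)$ operations.

Finally, let $S_a$ be the first pivot that is not positive definite, and let $z$ be its witness. Let $M$ be the leading submatrix of $B+F$ with $a-1$ blocks, and let $g=(F_{ba}z)_{b<a}$. The vector $y=(-M^{-1}g,\ z,\ 0)$ satisfies $y^T(B+F)y=z^TS_az\le0$, and it is computed by the same substitutions. □

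## 3. The preconditioner and the convergence of the PL method

Put $\tilde C=D+F$, and let $\tilde\lambda_1\le\dots\le\tilde\lambda_n$ be its eigenvalues. They lie in $(-2,2)$, and $|\tilde\lambda_j-\lambda_j|\le\eta$, where $\lambda_j$ now denotes the $j$th eigenvalue of $A$.

A *full test at $\sigma$* decides whether $\tilde\lambda_1>\sigma$, as follows. Apply Lemma 2.3 to every $D_a-\sigma I$. A witness for one of them, padded with zeros, is a witness for $\tilde C-\sigma I$. If all are positive definite, apply Lemmas 2.5 and 2.6. A full test costs $O(n\log^2\ell)$ operations. It returns either a witness or the means to apply $(\tilde C-\sigma I)^{-1}$.

Bisection would require about $\ell$ full tests. We reduce this number to $O(\log\ell)$. The first step is to locate
$$\mu=\min_a\mu_a,\qquad \mu_a=\lambda_{\min}(D_a),$$
without locating every $\mu_a$. This is the problem of finding extrema with unary predicates, solved optimally by Gao et al. [9]. We prove the weaker version that we need.

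**LEMMA 3.1.** *A number $\hat\mu$ with $\hat\mu<\mu\le\hat\mu+\eta$ can be computed in $O(n\log^2\ell)$ operations.*

*Proof.* By Lemma 2.3, a question "is $\mu_a>\sigma$?" costs $O(m\log^2m)$ operations. Halving $J_0=(-2,2]$ a total of $\ell+2$ times gives half-open cells of length $\eta$. We seek the leftmost cell that contains some $\mu_a$.

Keep a stack $(a_1,J_1),\dots,(a_s,J_s)$, initially empty, in which $J_i$ is a half of $J_{i-1}$ and $\mu_{a_i}\in J_i$. Process $a=1,\dots,N$ as follows.

1. While $\mu_a$ lies to the left of $J_s$, discard the top of the stack and decrease $s$.
2. If $\mu_a$ now lies to the right of $J_s$, or if $s=\ell+2$, discard $a$. Otherwise push $a$ with the half of $J_s$ that contains $\mu_a$.

An index is discarded only when another index, not yet discarded, belongs to the same cell or to a cell further left. So the leftmost occupied cell never changes. Each index is discarded at most once, so $O(N)$ questions are asked. At most $\ell+2$ indices survive, and we find their cells by bisection. The cost is $O((N+\ell^2)m\log^2m)$, and $\ell^2m=\ell^9=O(n)$. □

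The next lemma is the central step. It is related to the method of successive linear problems [20]. Its hypothesis concerns the distance to the spectrum of $D$, and it does not involve $\tilde\lambda_2-\tilde\lambda_1$.

**LEMMA 3.2.** *Suppose that we know $u$, $v$, and $\gamma\le2$ with*
$$u<\tilde\lambda_1\le v,\qquad v-u\le\gamma,\qquad v+\gamma\le\mu .$$
*Then an interval $(u',v']$ of length at most $2\eta$ that contains $\tilde\lambda_1$ can be computed in $O(n\log^3\ell)$ operations.*

*Proof.* We describe one round, assuming that $w=v-u>2\eta$. For $\rho\in[u,v]$, define
$$B_a(\rho)=(D_a-uI)(D_a-vI)\big(D_a-(u+v-\rho)I\big)^{-1}, \tag{3.1}$$
and let $B(\rho)=\operatorname{diag}(B_a(\rho))$. The following two identities are checked on each eigenvalue of $D_a$:
$$B_a(\rho)^{-1}=\frac{v-\rho}w(D_a-uI)^{-1}+\frac{\rho-u}w(D_a-vI)^{-1}, \tag{3.2}$$
$$B_a(\rho)=D_a-\rho I-(\rho-u)(v-\rho)\big(D_a-(u+v-\rho)I\big)^{-1}.$$
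The point $u+v-\rho$ lies in $[u,v]$, so its distance from the spectrum of $D_a$ is at least $\gamma$. Therefore
$$\|B(\rho)+F-(\tilde C-\rho I)\|_2\le h:=\frac{w^2}{4\gamma}, \tag{3.3}$$
and the left side vanishes at $\rho=u$ and $\rho=v$.

Compute $W_a^T(D_a-uI)^{-1}W_a$ and $W_a^T(D_a-vI)^{-1}W_a$ for all $a$, in $O(n\log^2\ell)$ operations. By (3.2), $B(\rho)\succ0$, and $W_a^TB_a(\rho)^{-1}W_a$ is a convex combination of these two matrices. Lemma 2.6(i) now decides whether $B(\rho)+F\succ0$ in $O(n/\ell)$ operations for each $\rho$.

The answer is yes at $u$ and no at $v$. Bisection gives $\rho_-<\rho_+\le\rho_-+h$ with the answer yes at $\rho_-$ and no at $\rho_+$. It takes $\lceil\log_2(4\gamma/w)\rceil=O(\ell)$ steps, and hence $O(n)$ operations. By (3.3) and Weyl's inequality,
$$\tilde\lambda_1\in(\rho_--h,\ \rho_++h]\cap(u,v].$$
This interval satisfies the hypotheses with the same $\gamma$. Its length $w'$ is at most $3h$, so
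$$\frac{3w'}{4\gamma}\le\Big(\frac{3w}{4\gamma}\Big)^2 .$$
Initially $3w/(4\gamma)\le3/4$. Thus $O(\log\ell)$ rounds suffice. □

We can now prove the main theorem. The search over exponents in its proof is the double exponential sieve familiar from root-finding; see [4].

**THEOREM 3.3.** *Let $A\ne0$ be a real symmetric Toeplitz matrix of order $n$, or more generally a real symmetric matrix given in displacement form. Let $\lambda_1\le\dots\le\lambda_n$ be its eigenvalues, let $2\le L=O(n^{1/9})$, and let $\tau=2^{-L}\|A\|_2$. A deterministic algorithm computes, in*
$$O(n\log n+n\log^3L)$$
*operations, a unit vector $x_0$, its Rayleigh quotient $\rho_0$, and a representation of a positive definite matrix $P$ with the following properties.*

(a) *We have $\lambda_1\le\rho_0\le\lambda_1+\tau$ and $\|Ax_0-\rho_0x_0\|_2\le\tau$.*

(b) *We have $0\prec P-(A-\lambda_1I)\preceq\tau I$. Products with $P$ and with $P^{-1}$ cost $O(n\log n)$ operations.*

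(c) *Let the PL method start from $x_0$ and use $P=QQ^T$ at every step. For every $k\ge0$, the eigenvalues $\beta_1\le\dots\le\beta_n$ of $M^{(k)}=Q^{-1}(A-\rho_kI)Q^{-T}$ satisfy*
$$1-\frac{2\tau}{\lambda_j-\lambda_1}<\beta_j<1\qquad\text{whenever }\lambda_j>\lambda_1 .$$
*In particular, for every $\epsilon>0$, at most $\#\{j:\lambda_j-\lambda_1<2\tau/\epsilon\}$ of them lie outside $(1-\epsilon,1)$.*

*Proof.* The assertions are invariant under scaling, so we use the normalization of section 2. Compute a short form of $C$, the data of Lemma 2.4, and the number $\hat\mu$ of Lemma 3.1. Each $D_a$ is a principal submatrix of $\tilde C$, so $\tilde\lambda_1\le\mu\le\hat\mu+\eta$.

Make a full test at $\hat\mu-\eta$. If the answer is yes, then $\tilde\lambda_1\in(\hat\mu-\eta,\hat\mu+\eta]$. Otherwise consider the shifts $\hat\mu-2^i\eta$ for $0\le i\le\ell+2$. The answer is no for $i=0$ and yes for $i=\ell+2$. A binary search on $i$ uses $O(\log\ell)$ full tests and finds $\gamma=2^i\eta\le2$ with
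$$\hat\mu-2\gamma<\tilde\lambda_1\le\hat\mu-\gamma .$$
Lemma 3.2 applies to this interval. In both cases we obtain $u<\tilde\lambda_1\le v$ with $v-u\le2\eta$. Consequently
$$u-\eta<\lambda_1\le u+3\eta . \tag{3.4}$$

A full test at $v$ returns a witness $y$ for $\tilde C-vI$. Put $x_0=\Psi y/\|y\|_2$. Then $\rho_0\le v+\eta\le\lambda_1+4\eta$. Since $0\preceq A-\lambda_1I\preceq2I$,
$$\|Ax_0-\rho_0x_0\|_2^2\le\|(A-\lambda_1I)x_0\|_2^2\le2(\rho_0-\lambda_1)\le8\eta .$$
Part (a) follows from (2.3).

Put $\sigma=u-2\eta$ and
$$P=\Psi(D+F-\sigma I)\Psi .$$
Then $P-(A-\lambda_1I)=\Psi(\tilde C-C)\Psi+(\lambda_1-\sigma)I$. By (3.4), $\eta<\lambda_1-\sigma\le5\eta$. Hence $0\prec P-(A-\lambda_1I)\preceq6\eta I\preceq\tau I$. After a full test at $\sigma$, a product with $P$ or $P^{-1}$ takes two sine transforms and $O(n\log\ell)$ further operations. This proves (b).

The total cost is $O(n\log n+n\log^3\ell)$. This is the stated bound, since $\log^3\ell=O(\log^3L+\log n)$.

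For (c), note that $Q^Tx_k$ has Rayleigh quotient zero with respect to $M^{(k)}$. The smallest Ritz value is therefore nonpositive, and $\lambda_1\le\rho_{k+1}\le\rho_k$. By (a) and (b), $0\prec P-(A-\rho_kI)\preceq2\tau I$, so
$$I-2\tau Q^{-1}Q^{-T}\preceq M^{(k)}\prec I .$$
The matrix $Q^{-1}Q^{-T}$ has the same eigenvalues as $P^{-1}$. By (b), the $j$th smallest eigenvalue of $P$ exceeds $\lambda_j-\lambda_1$. The minimax principle gives (c). □

Some dependence on the eigenvalues near $\lambda_1$ is unavoidable in (c). By Sylvester's law of inertia, every positive definite preconditioner leaves $\#\{j:\lambda_j\le\rho_k\}$ nonpositive eigenvalues. Under a mild condition on the generating function, we obtain the clustering sought in [15], with a cluster whose radius tends to zero.

**COROLLARY 3.4.** *Let $T_n$ be generated by a positive, even, $2\pi$-periodic continuous function $f$ with minimum $f_{\min}$. Suppose that there are $\kappa,K>0$ and $\theta_*$ such that, for all real $\theta$ and all $s>0$,*
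$$f(\theta)-f_{\min}\le K|\theta-\theta_*|^\kappa,\qquad \operatorname{meas}\{\theta\in[-\pi,\pi]:f(\theta)\le f_{\min}+s\}\le Ks^{1/\kappa}. \tag{3.5}$$
*Take $L=\lceil(\kappa+1)\log_2n\rceil+1$ in Theorem 3.3, so that the cost is $O(n\log n)$. Then the number of eigenvalues of $M^{(k)}$ outside $(1-1/n,1)$ is bounded independently of $n$ and $k$.*

*Proof.* For a vector $z$, write $\hat z(\theta)=\sum_jz_je^{\mathrm i(j-1)\theta}$, so that $z^*T_nz=\frac1{2\pi}\int_{-\pi}^\pi f|\hat z|^2$. Fix an integer $q>(\kappa+1)/2$, put $n'=\lceil n/q\rceil$, and take
$$\hat z(\theta_*+t)=\Big(\sum_{j=0}^{n'-1}e^{\mathrm ijt}\Big)^q .$$
Its modulus is at most $\min(n',\pi/|t|)^q$ for $|t|\le\pi$, and at least $(2n'/\pi)^q$ for $|t|\le\pi/n'$. The first condition in (3.5) therefore gives $\lambda_1\le f_{\min}+O(n^{-\kappa})$.

Now let $z$ be a unit eigenvector with eigenvalue at most $f_{\min}+s$. By Markov's inequality, the density $|\hat z|^2/(2\pi)$ gives mass at least $1/2$ to the set $\{f\le f_{\min}+2s\}$. The sum of $|\hat z(\theta)|^2$ over an orthonormal basis is $n$. Hence at most $nK(2s)^{1/\kappa}/\pi$ eigenvalues are at most $f_{\min}+s$. Since $2n\tau\le\|f\|_\infty n^{-\kappa}$, we may apply this with $s=O(n^{-\kappa})$ in Theorem 3.3(c), taking $\epsilon=1/n$. □

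Condition (3.5) holds if $f$ has finitely many minimum points in a period and $f-f_{\min}$ is comparable, near each of them, to a positive power of the distance. One takes $\kappa$ to be the largest exponent. This covers both Toeplitz examples in [15] and the function in Proposition 2.1(ii).

We also obtain a counterpart of the inner convergence estimate [15, Corollary 3.4].

**COROLLARY 3.5.** *In Theorem 3.3, suppose that $\lambda_2-\lambda_1\ge2\tau/\epsilon$ with $0<\epsilon<1$. Let $\phi<\pi/2$ be the angle between $Q^Tx_k$ and the eigenvector of $M^{(k)}$ for $\beta_1$. After $j$ Lanczos steps, the smallest Ritz value exceeds $\beta_1$ by at most $(1-\beta_1)\epsilon^{2j-2}\tan^2\phi$.*

*Proof.* We have $\beta_1\le0$, and the other eigenvalues lie in $(1-\epsilon,1)$. The bound follows by taking the Rayleigh quotient of the Krylov vector $(I-M^{(k)})^{j-1}Q^Tx_k$. □

Each inner step costs $O(n\log n)$ operations. The factor $Q$ is never needed, because the Lanczos process for $M^{(k)}$ is equivalent to the process for $P^{-1}(A-\rho_kI)$, started from $x_k$, in the inner product defined by $P$.

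## 4. Matrices from signal processing

Covariance matrices of complex stationary signals are Hermitian Toeplitz. Least squares filtering leads to the matrices $X^TX$ with $X$ a rectangular Toeplitz matrix, which are discussed in [15, section 4] under assumptions on the signal. Theorem 3.3 applies to both kinds of matrices with no such assumptions.

**COROLLARY 4.1.** *Let $2\le L=O(n^{1/9})$. The smallest and largest eigenvalues of a matrix $A$ of order $n$ can be computed deterministically with error at most $2^{-L}\|A\|_2$*

(i) *in $O(n\log n+n\log^3L)$ operations, if $A$ is real symmetric and given as a Toeplitz matrix plus a Hankel matrix, or if $A$ is Hermitian Toeplitz;*

(ii) *in $O(q\log n+n\log^3L)$ operations, if $A=X^TX$ for a given real $q$-by-$n$ Toeplitz matrix $X$ with $q\ge n$.*

*Proof.* It suffices to produce a displacement form and apply Theorem 3.3 to $A$ and $-A$.

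(i) For Hankel matrices, as for Toeplitz matrices, the commutator with $Y_n$ vanishes outside the first and last rows and columns, and a matrix-vector product costs $O(n\log n)$ operations. This settles the real case.

Let $A=S+\mathrm iK$ be Hermitian Toeplitz, with $S$ and $K$ real, and let $J$ be the reversal matrix. Then $JSJ=S$ and $JKJ=-K$. The unitary matrix $Z=(I+\mathrm iJ)/\sqrt2$ gives the well-known reduction $Z^*AZ=S-KJ$ to a real symmetric Toeplitz-plus-Hankel matrix.

(ii) The matrix $R=Y_qX-XY_n$ vanishes outside its first and last rows and columns, and
$$Y_nA-AY_n=X^TR-R^TX .$$
A displacement form with $d=8$ thus requires a bounded number of products with $X$ and $X^T$. Each costs $O(q\log n)$ operations if $X$ is cut into blocks of at most $n$ rows. □

## 5. Other eigenvalues

Trench [21] treats eigenvalues of any index. For an interior eigenvalue, the eigenvalues of $D$ may lie close to the target on both sides, so Lemma 3.1 no longer helps. Instead we arrange, by the selection method of Hoare [11], that only a few blocks have eigenvalues near the target. In this section, drawing a uniform random number also counts as one operation.

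**THEOREM 5.1.** *Let $A$, $L$, and $\tau$ be as in Theorem 3.3, and let $1\le k\le n$. A randomized algorithm of expected cost $O(n\log n+n\log^3L)$ returns, with probability one, a number $\sigma$ and a unit vector $x$ such that*
$$|\sigma-\lambda_k|\le\tau,\qquad \|Ax-\sigma x\|_2\le\tau .$$

*Proof.* Draw $\xi$ uniformly from $[0,\eta]$ and replace $D$ by $D+\xi I$. The new matrix $\tilde C=D+F$ satisfies $\|\tilde C-C\|_2\le2\eta$, and the spectra of $D$ and $\tilde C$ lie in $(-2,2)$.

We shall meet only block diagonal matrices $B$ whose blocks are of the form $D_a-\rho I$ or (3.1), with rational $u$, $v$, and $\rho$. There are countably many such choices. For each of them, every leading principal minor of $B_a$ or of $B+F$ is a rational function of $\xi$. It is not identically zero, because $B/\xi\to I$ as $\xi\to\infty$. So with probability one, none of these minors vanishes.

*Counting eigenvalues.* Write $\operatorname{neg}$ for the number of negative eigenvalues. The recursion of Lemma 2.3 can now be continued past negative pivots. It gives a short form of $(D_a-\rho I)^{-1}$, and the signs of its scalar pivots give $\operatorname{neg}(D_a-\rho I)$. The elimination and substitution formulas in Lemma 2.6 require only nonsingular $B_a$ and $S_a$. Consider
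$$\begin{bmatrix}B_a&U_a&0\\U_a^T&0&I\\0&I&-\Omega_a\end{bmatrix}.$$
Its trailing block of order $2r$ is nonsingular and has $r$ negative eigenvalues. The Schur complement of that block is $S_a$. Comparing with the Schur complement of $B_a$, we find
$$\operatorname{neg}S_a=\operatorname{neg}B_a+\operatorname{neg}\begin{bmatrix}-\Phi_a&I\\I&-\Omega_a\end{bmatrix}-r .$$
Thus $\operatorname{neg}(B+F)=\sum_a\operatorname{neg}S_a$ is obtained in $O(n/\ell)$ operations from the numbers $\operatorname{neg}B_a$ and the matrices $W_a^TB_a^{-1}W_a$. In particular, a full test at $\rho$ decides whether $\tilde\lambda_k>\rho$, at the same cost as before.

We maintain an interval $(u,v]$ that contains $\tilde\lambda_k$, starting from $(-2,2]$. We pass to the last step as soon as its length is at most $2\eta$.

*Selection.* Let $s$ be the number of eigenvalues of $D$ in $(u,v]$. While $s>N/\ell$, choose one of them uniformly at random, identifying it by its block and its index from the counts at $u$ and $v$. By bisection within that block, enclose it in an interval $(u',v']\subset(u,v]$ of length at most $2\eta$. Make full tests at $u'$ and $v'$, and keep the one of the three subintervals that contains $\tilde\lambda_k$.

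A round costs $O(\ell m\log^2m+n\log^2\ell)=O(n\log^2\ell)$ operations. With probability at least $1/2$, each of the two outer subintervals contains at most $3s/4$ eigenvalues of $D$. Initially $s\le Nm$, so the expected number of rounds is $O(\log(m\ell))=O(\log\ell)$. At the end, call a block *active* if it has an eigenvalue in $(u,v]$. There are at most $N/\ell$ active blocks.

*Separation.* Make a full test at the midpoint. Suppose that $\tilde\lambda_k$ is in the right half; the other case is symmetric. Perform a binary search among the points $v-2^{-i}(v-u)$, $1\le i\le\ell+1$. After $O(\log\ell)$ full tests, we have either an interval of length at most $2\eta$, or an interval $(v-2\gamma,v-\gamma]$ with $\gamma\le(v-u)/4$. The latter has length $\gamma$, and its distance from the spectrum of every inactive block is at least $\gamma$. Rename it $(u,v]$.

*Refinement.* Run the rounds of Lemma 3.2, using (3.1) for the inactive blocks and $B_a(\rho)=D_a-\rho I$ for the active ones. The estimate (3.3) remains valid, with zero error at the endpoints. For an inactive block, (3.2) still holds, and $\operatorname{neg}B_a(\rho)=\operatorname{neg}(D_a-uI)$. The data of the active blocks are recomputed at each of the $O(\ell)$ values of $\rho$. This costs
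$$O\big(\ell\cdot(N/\ell)\cdot m\log^2m\big)=O(n\log^2\ell)$$
operations per round.

Bisect on the question whether $\operatorname{neg}(B(\rho)+F)<k$. By Weyl's inequality, the answer yes implies $\tilde\lambda_k>\rho-h$, and the answer no implies $\tilde\lambda_k\le\rho+h$. The lengths therefore contract as in Lemma 3.2, and $O(\log\ell)$ rounds suffice.

*The output.* Put $\sigma=u$. Then $|\sigma-\tilde\lambda_k|\le2\eta$ and $|\sigma-\lambda_k|\le4\eta\le\tau$. Draw $b$ uniformly from $\{-1,1\}^n$ and compute $y=(\tilde C-\sigma I)^{-1}b$. Repeat until $\|y\|_2\ge1/(4\eta)$.

If $z$ is a unit eigenvector for $\tilde\lambda_k$, then $z^Tb$ has second moment $1$ and fourth moment at most $3$. By the Paley–Zygmund inequality, $|z^Tb|\ge1/2$ with probability at least $3/16$, and in that case the trial succeeds. Finally, $x=\Psi y/\|y\|_2$ satisfies
$$\|Ax-\sigma x\|_2\le4\eta\sqrt n+2\eta\le2^{-L}n^{-1/2}\le\tau$$
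by (2.3). □

To summarize, for every fixed $c$, the minimum eigenvalue of a symmetric Toeplitz matrix can be found to within $n^{-c}\|T_n\|_2$ in $O(n\log n)$ exact operations, and any other prescribed eigenvalue can be found at the same expected cost. These are asymptotic results. The block size $\ell^7$ was chosen to keep the proofs short and is too large for practical use, and the behavior of the method in floating point arithmetic remains to be studied.
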